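# The Signal Strength Needed for Polynomial-Time Sparse Estimation in an Ill-Conditioned Overdetermined Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how strong a sparse signal must be for an efficient estimator to find its support as reliably as exhaustive search. The system is overdetermined, with $n$ unknowns, condition number $\kappa$, and Gaussian noise of known variance $c$. Signal strength is measured by $\rho=\sigma_{\min}^2x_{\min}^2/c$. The proposed estimator has three steps: (1) a thresholded Least Squares Estimate (LSE), (2) a local repair of its support, (3) an LSE on the repaired support. It runs in polynomial time. For large $n$, every full-rank matrix and every signal with $\rho\ge C\log(\kappa\log n)$, it finds the true support whenever $\ell_0$-penalized best subset selection does, except with probability $1/\log n$. Under the randomized Exponential Time Hypothesis, the order $\log\kappa$ is optimal in the worst case for $\log n\le\kappa\le n$. Under the same hypothesis, with $\kappa$ unrestricted and at most $\log^4n$ nonzero entries, the worst-case threshold is $\rho\sim2\log n$, which plain thresholding attains.

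## 1. Problem settings

We observe
$$y=Ax^0+v,\qquad v\sim\mathcal N(0,cI_N),\tag{1}$$
where $A\in\mathbb R^{N\times n}$ is deterministic with full column rank and $c$ is known. The fixed vector $x^0$ has support $T$ of size $s$, and $x_{\min}$ is the smallest modulus of its nonzero entries ($\infty$ if there are none). The ORACLE estimate is the LSE on the columns in $T$.

Dai and Pelckmans [1] threshold the full LSE and then refit. For fixed $n$, with the singular values of $A$ between $c_1\sqrt N$ and $c_2\sqrt N$, they prove that the result almost surely equals the ORACLE estimate for all large $N$. They ask how many samples guarantee exact recovery, and whether a weighting matrix can improve their method. We let $n$ grow and compare with all efficient methods.

**Definition 1.** With $\sigma_{\min},\sigma_{\max}$ the extreme singular values of $A$, put
$$\kappa=\sigma_{\max}/\sigma_{\min},\qquad \rho=\sigma_{\min}^2x_{\min}^2/c .$$
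Best subset selection (BSS) with penalty $\lambda\ge1$ minimizes
$$\Phi(S)=\min_{\operatorname{supp}x\subset S}\|y-Ax\|^2/c+\lambda|S|.\tag{2}$$
The choice $\lambda=\log N$ gives the Bayesian information criterion.

The guarantee for thresholding needs $\rho$ of order $\log n$. BSS can succeed at far smaller $\rho$, because the weak directions of $A$ need not be sparse. However, it searches $2^n$ models. How small can $\rho$ be if an efficient estimator is to succeed whenever BSS does?

Sparse approximation is hard in the worst case [2,3], and computational barriers involving restricted eigenvalues appear in [4,5]. The guarantees for efficient methods in [6,7,8] cover $N<n$, but require a logarithmic signal level measured by a sparse eigenvalue or a related margin. They do not match BSS instance by instance. Sharp efficient recovery has been studied for Gaussian matrices [9,10]. The closest earlier method is graphlet screening [11], which searches small connected sets of strongly correlated columns. It attains optimal Hamming rates for sparse Gram matrices and random supports.

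This note makes no assumption on the pattern of the correlations or of the support. It proves the following for large $n$, the lower bounds being conditional on the randomized Exponential Time Hypothesis (ETH).

1. If $\rho\ge C_0\log\min(\kappa\log n,n)$, a polynomial-time estimator matches BSS up to probability $1/\log n$ (Theorem 1). In the notation of [1], it suffices that
$$N\ge\frac{C_0\,c\,\log\big((c_2/c_1)\log n\big)}{c_1^2x_{\min}^2}.$$
2. For $\kappa\ge\log n$, this condition on $\rho$ is optimal up to a constant factor (Theorem 2).
3. If $\kappa^2\le\log n/(8C_0\log\log n)$ and $\lambda\ge\log n$, no condition on the signal is needed (Corollary 1). This fails once $\kappa^2/\log n\to\infty$ (Theorem 2).
4. If $\kappa$ is unrestricted and $s\le\log^4n$, no efficient estimator improves on the threshold $\rho\sim2\log n$ of the suitably tuned estimator of [1] (Theorem 3).

**Remark 1.** Statement 1 compares with BSS and does not assert that BSS succeeds. The lower bounds concern the worst matrix in each class. The constants are large, and no claim is made about moderate $n$.

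Several tools are borrowed: the sweep operator [12], the counting of dense connected sets from quantum decoding [13], the matrix exponential potential [14], Maurey's sampling argument [15], and isolation by hashing [17]. Lemma 3 is an analogue of Nazarov's inequality [16] for quadratic forms.

Below, $\ell=\log n$, $\triangle$ is symmetric difference, and $\|\cdot\|$ is the Euclidean or operator norm. Section 2 gives the algorithm, Section 3 analyzes it, and Section 4 constructs the hard instances.

## 2. Algorithm Description

Divide $y$ by $\sqrt c$ and $A$ by $\sqrt{\sigma_{\min}\sigma_{\max}}$, and rescale $x^0$ accordingly. This preserves $T,\Phi,\kappa,\rho$. Now $c=1$, the matrix $G=A^TA$ has spectrum in $[1/\kappa,\kappa]$, and $x_{\min}^2=\kappa\rho$.

A *tableau* $(M,u,\theta)$ consists of a symmetric matrix, a vector and a sign vector. Its *value* is the set function
$$f(U)=\lambda\sum_{i\in U}\theta_i-u_U^TM_{UU}^{-1}u_U.\tag{3}$$
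Write $\Theta=\operatorname{diag}(\theta_U)$ and $\bar U$ for the complement of $U$. *Pivoting* on $U$ reverses the signs on $U$ and produces the symmetric matrix and the vector
$$\begin{aligned}
M'_{UU}&=-\Theta M_{UU}^{-1}\Theta,& M'_{U\bar U}&=\Theta M_{UU}^{-1}M_{U\bar U},\\
M'_{\bar U\bar U}&=M_{\bar U\bar U}-M_{\bar UU}M_{UU}^{-1}M_{U\bar U},\\
u'_U&=\Theta M_{UU}^{-1}u_U,& u'_{\bar U}&=u_{\bar U}-M_{\bar UU}M_{UU}^{-1}u_U .
\end{aligned}\tag{4}$$
Pivoting $(G,A^Ty,\mathbf 1)$ on $S$ gives the tableau $(M(S),u(S),\theta(S))$, with value $f_S$.

Let $a$ be a large absolute constant, and set
$$q=\kappa\ell,\quad\eta=q^{-a},\quad\tau=\eta^4,\quad\delta=\eta^{16},\quad p=\delta^{1200},\quad k=\Big\lceil\frac{\ell}{\log(1/\delta)}\Big\rceil .$$

The three steps are as follows.

- *LSE and thresholding.* Compute $z=G^{-1}A^Ty$. With $t_0^2=2\kappa\log(2/\max(p,n^{-2}))$, put
$$S_0=\{i:|z_i|>t_0\},\qquad I=\{i:|z_i|\le3\sqrt q\}.$$
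If $p\le n^{-2}$, set $\hat T=S_0$. Otherwise, if $\lambda>q^3$, set $\hat T=\bar I$. In these two cases skip the next step.

- *Repair.* Let $(M,u,\theta)$ be the tableau of $S_0$, with value $f$. Let $R$ retain the entries of $M$ of modulus at most $\tau$ and be zero elsewhere. Let $\Gamma$ be the graph with an edge wherever $|M_{ij}|>\tau$. Starting from $U=\emptyset$, run the round below for $m=n,n/2,n/4,\dots$ while $m\ge1$. Set $\hat T=S_0\triangle U$.

- *Re-LSE.* Return the LSE on the columns in $\hat T$.

A round has four parts. Connectedness refers to $\Gamma$.

**(a) Local objective.** Put $U_0=H=U$ and $\Lambda=0\in\mathbb R^{n\times n}$. Let $\xi$ equal $M_{U_0U_0}^{-1}u_{U_0}$ on $U_0$ and zero elsewhere. Let $\varphi$ be the value of the *local tableau* $(M-R,\,u-R\xi,\,\theta)$. It is additive over connected components.

**(b) Admission rule.** For $i\notin H$, let $r_i$ be column $i$ of $R$ with the entries outside the current $H$ set to zero. With $X=e^{\Lambda/\eta^2}/\operatorname{tr}e^{\Lambda/\eta^2}$, call $i$ *open* if
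$$k\|r_i\|^2\le\eta^2\quad\text{and}\quad m\,r_i^TXr_i\le\eta^2,\tag{5}$$
and *closed* otherwise. To *admit* a set of at most $k$ open coordinates, add their matrices $r_ir_i^T$ to $\Lambda$, and then add the coordinates to $H$.

**(c) Descent.** A *move* is a nonempty set $V\subset I$ such that all of $V\setminus H$ is open and
$$V\subset W\subset V\cup U\cup U_0$$
for some connected $W$ with $|W|\le k$. For the levels $j=1,\dots,J=\lceil14\log_2q\rceil$, put
$$\mu_j=2^{-j}q^4,\qquad F_j(U)=\varphi(U)+\mu_j|U\triangle U_0|.$$
At level $j$, while some move has $F_j(U\triangle V)\le F_j(U)-\mu_j|V|/2$, admit $V\setminus H$ and replace $U$ by $U\triangle V$. This counts as $|V|$ *flips*.

**(d) Pruning.** While some connected set $W$ of size $k$ has $|W\cap U|>k/100$, replace $U$ by $U\setminus W$.

The algorithm stops with an arbitrary output if it meets a singular matrix or makes more than $n^2$ flips in a round.

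**Remark 2.** The rules address two obstacles. First, when $\kappa$ is large, one error in $S_0$ can pay for a long chain of wrong flips. The decreasing penalty $\mu_j$ limits such chains. Second, many small entries of $M$ can add up and hold a large wrong set in place. The admission rule keeps their combined effect small.

**Remark 3.** A graph of degree at most $d$ has at most $n(ed)^j$ connected sets of size $j$. By Lemma 1, $\Gamma$ has degree at most $\kappa^2/\tau^2$. The repair step runs only if $\delta>n^{-1/600}$. There are then at most $n\tau^{-3k}\le n^2$ connected sets of size at most $k$, each with at most $2^k\le n$ subsets. So the number of real operations is polynomial in $N$, with an exponent independent of $\kappa$ and $s$. We count singular values and matrix exponentials as polynomial-time primitives. Neither $s$ nor $x_{\min}$ is an input.

## 3. Analysis of the algorithm

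Throughout, $n$ exceeds an absolute constant. The letter $Q$ stands for $q^C$, where the absolute constant $C$ does not depend on $a$ and may change between occurrences. Note that $\kappa,\ell,k\le q$. We fix $a$ so large that $Q\eta^{1/4}\le1/2$ for every $Q$ that occurs.

**Lemma 1.**

(a) Suppose a tableau has invertible principal submatrices and value $f$. Pivoting on $U$ and then on $V$ is the same as pivoting on $U\triangle V$. The tableau pivoted on $U$ has value $V\mapsto f(U\triangle V)-f(U)$. In particular, $f_S(V)=\Phi(S\triangle V)-\Phi(S)$.

(b) $\|M(S)\|\le\kappa$ and $\|M(S)_{VV}^{-1}\|\le\kappa$ for all $S,V$.

(c) $u(T)\sim\mathcal N(x^0,\Sigma)$, where $\Sigma$ has spectrum in $[1/\kappa,\kappa]$ and $\Sigma_{ii}=|M(T)_{ii}|$.

**Proof.** A tableau describes the pairs $(\zeta,b)$ with $b=u-M\zeta$. Formula (4) describes the same pairs after the substitution $(\zeta_i,b_i)\mapsto(-\theta_ib_i,\theta_i\zeta_i)$ on $U$. A second pivot on $i$ undoes the first, which gives the composition rule.

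Let $(\zeta^U,b^U)$ be the pair with $\zeta=0$ off $U$ and $b=0$ on $U$. Then $u^T\zeta^U=u_U^TM_{UU}^{-1}u_U$. For $W=U\triangle V$, symmetry of $M$ gives
$$u^T\zeta^W-u^T\zeta^U=\sum_{W\setminus U}b_i^U\zeta_i^W-\sum_{U\setminus W}\zeta_i^Ub_i^W .$$
In the new coordinates the right side is $u_V'^T(M'_{VV})^{-1}u'_V$. This proves (a).

The symmetric part of $\operatorname{diag}(\theta(S))M(S)$ is block diagonal. Its blocks are $G_{SS}^{-1}$ and the Schur complement of $G_{SS}$ in $G$, so its spectrum lies in $[1/\kappa,\kappa]$. This bounds the inverses in (b). By (4), $M(S)$ equals $M(\bar S)^{-1}$ up to signs of rows and columns, which bounds its norm. For $S=T$, the same block diagonal matrix is the covariance of $u(T)$. ∎

Until Theorem 1, assume that $p>n^{-2}$ and $\rho\ge8\log(2/p)$. Let $B=S_0\triangle T$ be the set of errors of the first step, and put
$$\Psi(w)=\sum_{i\in B}\min(w_i^2,1).$$
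We first describe $B$, then exclude near ties in $\Phi$, and finally show that each round halves the bound on $|U\triangle B|$.

**Lemma 2.** With probability at least $1-3/n$, the following hold.

- **(P0)** $B\cup\bar T\subset I$. For $i\in I$, $|x_i^0|\le6\sqrt q$ and $|u_i(T)|\le9\sqrt q$.
- **(P1)** Every connected set $W$ with $|W|\ge k$ has $|W\cap B|\le|W|/200$.
- **(P2)** $\|R_{B,i}\|\le Q\tau$ for every $i$.
- **(P3)** $\Psi(Rg)\le Q\tau m$ whenever $m\ge1$, $\|g\|^2\le m$, and $g$ has at most $m$ nonzero entries outside $B$.

The proof is given in Appendix A.

**Lemma 3.** Let $\gamma=q^{-8}$ and $I_0=\{i:|x_i^0|\le6\sqrt q\}$. The probability that
$$0\le\min\{f_T(V):V\subset I_0,\ 1\le|V|\le k\}<\gamma$$
is $O(q^{-2})$.

**Proof.** In this proof write $u=u(T)=x^0+\Sigma^{1/2}w$ with $w$ standard Gaussian, and $M^*=M(T)$. Let $g(w)$ be the maximum of $-f_T(V)$ over these sets.

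Each $-f_T(V)$ is a nonconstant quadratic in $w$ with Laplacian at least $-2k\kappa^2$. Adding $k\kappa^2\|w\|^2/n$ makes each of them subharmonic, and hence also their maximum. So $\Delta g\ge-2k\kappa^2$ as a distribution.

Test this inequality against $\min\{(g+\gamma)_+,\gamma\}$ times the Gaussian density. This function is nonnegative, locally Lipschitz and rapidly decaying. Integration by parts gives
$$\mathbb E\big[\mathbf 1_{\{-\gamma<g<0\}}\|\nabla g\|^2\big]\le\gamma\big(2k\kappa^2+\mathbb E|w^T\nabla g|\big).$$
If $V$ attains the maximum, then $w^T\nabla g=2(u-x^0)_V^T(M^*_{VV})^{-1}u_V$. Since $\mathbb E\|u-x^0\|_\infty^2=O(q)$, the right side is $O(\gamma q^2)$. Also $\|\nabla g\|^2\ge4\|u_V\|^2/\kappa^3$.

Suppose $-\gamma<g<0$. If $V$ contains some $i\in T$, then $f_T(\{i\})>0$ gives $u_i^2\ge1/\kappa$. Otherwise $u_V^T(M^*_{VV})^{-1}u_V\ge\lambda-\gamma\ge1/2$. In both cases $\|\nabla g\|^2\ge2/\kappa^4$. As $g=0$ has probability zero, the required probability is $O(\gamma q^6)$. ∎

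For Lemmas 4–6, let $\lambda\le q^3$. Fix an outcome for which $T$ minimizes $\Phi$, (P0)–(P3) hold, and the event of Lemma 3 does not occur. Then
$$f_T(V)\ge\gamma\qquad(V\subset I,\ 1\le|V|\le k).\tag{6}$$
For $S\triangle T\subset I$, formulas (3) and (4) give
$$0\le\Phi(S)-\Phi(T)\le q^4|S\triangle T|,\tag{7}$$
$$\|u(S)-u(T)\|^2+\|M(S)-M(T)\|_F^2\le Q|S\triangle T|.\tag{8}$$
For the Frobenius norm, note that the difference has rank at most $3|S\triangle T|$ and norm at most $2\kappa$.

Number the rounds $r=0,1,\dots$; there are at most $2\ell$ of them. We assume inductively that round $r$ starts with:

- **(I1)** $U_0\subset I$ and $|U_0\triangle B|\le m$;
- **(I2)** every connected set of size $k$ contains at most $k/100$ elements of $U_0$;
- **(I3)** $\|R_{U_0U_0}\|\le5r\eta^{3/4}$.

These hold for $r=0$. For the analysis only, we prolong the admissions after the descent. Open elements of $B\setminus H$ are admitted one at a time, until all remaining elements are closed.

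**Lemma 4.** The round makes at most $Qm$ flips. At all times, including the prolongation,
$$\|R_{HH}\|\le5(r+1)\eta^{3/4}\le\sqrt\eta,$$
and every $U\subset H$ satisfies
$$|\varphi(U)-\varphi(U_0)-f(U)+f(U_0)|\le Q\sqrt\eta\,(m+|U\triangle U_0|).\tag{9}$$

**Proof.** Suppose that at most $2m/\sqrt\eta$ coordinates have been admitted. Admitting $d$ coordinates adds to $\Lambda$ a matrix $Y$ with $0\preceq Y\preceq\eta^2I_n$. The Golden–Thompson inequality $\operatorname{tr}e^{P+P'}\le\operatorname{tr}(e^Pe^{P'})$ and (5) show that $\operatorname{tr}e^{\Lambda/\eta^2}$ grows by a factor of at most
$$1+2\operatorname{tr}(XY)/\eta^2\le e^{2d/m}.$$
Hence $\|\Lambda\|\le\eta^2(\ell+4/\sqrt\eta)\le5\eta^{3/2}$.

Write $\Lambda=LL^T$, where column $i$ of $L$ is $r_i$ at the time of its admission. Then $R_{HH}$ equals $L+L^T$ plus a block diagonal matrix. Its blocks are $R_{U_0U_0}$ and one block of norm at most $k\tau$ for each admitted set. So $\|R_{HH}\|\le\|R_{U_0U_0}\|+5\eta^{3/4}$.

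Restrict the local tableau and $(M,u,\theta)$ to $H$, and pivot both on $U_0$. By the choice of $\xi$, both resulting vectors equal $u(S_0\triangle U_0)$ on $H$. By (4) and Lemma 1(b), the resulting matrices differ by at most $Q\sqrt\eta$. Their values at $V=U\triangle U_0$ therefore differ by at most $Q\sqrt\eta\,\|u_V(S_0\triangle U_0)\|^2$. With (P0) and (8), this proves (9).

After $\nu$ flips, the acceptance rule gives $\varphi(U)-\varphi(U_0)\le-\mu_J\nu/2$. By (7) and (9), the left side is at least $-q^4m-Q\sqrt\eta(m+\nu)$. Thus $\nu\le Qm$.

One further move admits at most $k$ coordinates, and the prolongation admits at most $m$. The initial supposition therefore persists by induction. In particular, the algorithm does not stop prematurely. ∎

**Lemma 5.** At any time, at most $Q\eta^2m$ elements of $B\setminus H$ are closed.

**Proof.** We have $|H\setminus B|\le Qm$. If $i\in B$ violates the first condition in (5), then (P2) gives $\|R_{H\setminus B,i}\|^2\ge\eta^2/(2k)$. By (P2) and symmetry, the sum of these squared norms over $i\in B$ is at most $Q\tau^2m$. So there are at most $Q\tau^2m/\eta^2$ such indices.

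Suppose that $d$ elements violate the second condition. Draw $g\sim\mathcal N(0,mX_{HH})$, supported on $H$. Then $\|g\|^2\le4m$ with probability at least $3/4$. Each of the $d$ elements has $|(Rg)_i|\ge\eta/2$ with probability at least $0.6$. Hence some $g$ with $\|g\|^2\le4m$ has $\Psi(Rg)\ge d\eta^2/12$. By (P3), $d\le Q\tau m/\eta^2=Q\eta^2m$. ∎

**Lemma 6.** The descent ends with $|U\triangle B|\le Q\sqrt\eta\,m\le m/2$.

**Proof.** Let $H$ be the admitted set after the prolongation, and put
$$D=B\setminus H,\qquad B'=B\setminus D,\qquad K=U_0\cup B',\qquad E=U_0\triangle B'.$$
By Lemma 5, $|D|\le Q\eta^2m$.

A connected set $W$ with $|W|\ge k$ is covered by at most $3|W|/k$ connected sets of size $k$: cut a walk around a spanning tree into pieces and enlarge each piece. So (P1) and (I2) give
$$|K\cap W|\le|W|/20.\tag{10}$$

*Clusters.* Let $U_j$ be the state after level $j$. Call the components of $K\cup U_j$ the $j$-clusters. For a set $Z$ that splits no $j$-cluster, define
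$$d_j(Z)=\varphi(U_j\cap Z)-\varphi(B'\cap Z),\qquad w_j(Z)=|(U_j\triangle U_0)\cap Z|,$$
$$e_j(Z)=d_j(Z)+\tfrac12\mu_jw_j(Z)-\tfrac32\mu_j|E\cap Z|.$$
All three are additive over clusters. Let $\mathcal E_j$ be the sum of the positive values of $e_j$ on the $j$-clusters.

Apply (7) and (9) to $B'$ and to $(U_j\cap Z)\cup(B'\setminus Z)$. For some $\varepsilon=Q\sqrt\eta$, this yields
$$-\varepsilon m\le d_j(Z)\le q^4|(U_j\triangle B')\cap Z|+\varepsilon m.\tag{11}$$
Since $\mu_0=q^4$, it follows that $\mathcal E_0\le\varepsilon m$.

For $j\ge1$, call a $j$-cluster *small* if it has at most $k$ vertices. Call it *blocked* if it contains a coordinate that is closed at the end of level $j$. By Lemma 5, the small blocked clusters have at most $Q\eta^2m$ vertices in total.

Let $C$ be small and unblocked. Then $V_C=(U_j\triangle B')\cap C$ is empty or is a move that fails the acceptance test. In both cases,
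$$d_j(C)+\mu_jw_j(C)-\mu_j|E\cap C|\le\tfrac12\mu_j|V_C|\le\tfrac12\mu_j\big(w_j(C)+|E\cap C|\big).$$
That is,
$$e_j(C)\le0.\tag{12}$$

*One level.* Put $\mu=\mu_{j+1}$. Consider the components of the set formed by $K$, $U_j$ and all coordinates flipped at level $j+1$. Each move at that level lies in one component. Let $Z$ be the union of the components with more than $k$ vertices, and let $\nu$ count the flips of this level in $Z$. Summing the accepted decreases in $Z$ gives
$$\begin{aligned}
d_{j+1}(Z)+\mu w_{j+1}(Z)+\tfrac12\mu\nu&\le d_j(Z)+\mu w_j(Z)\\
&\le\mathcal E_j+3\mu|K\cap Z|=:\Omega .
\end{aligned}\tag{13}$$
By (11), both $\mu w_j(Z)$ and $\mu\nu/2$ are at most $\Omega+\varepsilon m$. Therefore
$$|Z|\le|K\cap Z|+w_j(Z)+\nu\le10|K\cap Z|+3(\mathcal E_j+\varepsilon m)/\mu .$$
Using (10), we obtain
$$|Z|\le6(\mathcal E_j+\varepsilon m)/\mu,\qquad\Omega\le2\mathcal E_j+\varepsilon m.\tag{14}$$

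Inside $Z$, the clusters with $e_{j+1}>0$ contribute at most $\Omega+\varepsilon m$ to $\mathcal E_{j+1}$. This follows from (13), with (11) applied to the other clusters in $Z$. Outside $Z$ all clusters are small, so by (12) only blocked ones contribute. By (11), their contribution is at most $Q\eta^2m+\varepsilon m$. Hence
$$\mathcal E_{j+1}\le2\mathcal E_j+Q\sqrt\eta\,m,$$
with the same $Q$ at every level. Since $2^J\le2q^{14}$, every $\mathcal E_j$ is at most $Q\sqrt\eta\,m$. By (14), so is $|Z|$ at the last level.

*The remaining errors.* It remains to count the small unblocked $J$-clusters with $V_C\ne\emptyset$. For these, (12) and (6) give
$$d_J(C)\le\tfrac32\mu_Jk<\gamma/2,\qquad f_T(V_C)\ge\gamma.\tag{15}$$

Let $(\hat M,\hat u)$ come from restricting the local tableau to $H$ and pivoting on $B'$. Its value at $V_C$ is $d_J(C)$, and its signs agree with $\theta(T)$. It arises by pivoting on $E$ the local member of the pair compared in Lemma 4. The other member becomes the tableau of $T\triangle D$. Thus (4) and (8) give, on $H$,
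$$\|\hat u-u(T)\|^2\le Q\eta m,\qquad\hat M-M(T)=M_1+M_2,$$
where $\|M_1\|\le Q\sqrt\eta$ and $\|M_2\|_F^2\le Q\eta^2m$.

The sets $V_C$ are disjoint. So all but $Q\eta m$ of them have both $\|(\hat u-u(T))_{V_C}\|$ and $\|(M_2)_{V_CV_C}\|$ at most $q^{-20}$. For such a set, (3) and (P0) give $|d_J(C)-f_T(V_C)|<\gamma/2$, contradicting (15). Each exceptional set has at most $k$ elements.

Adding the errors in these sets, in $D$, in $Z$ and in the small blocked clusters proves the lemma. ∎

These lemmas give the main result.

**Theorem 1.** There are absolute constants $C_0,n_0$ with the following property. Let $n\ge n_0$ and $\lambda\ge1$, let $A$ have full column rank, and let $x^0$ satisfy
$$\rho\ge C_0\log\min(\kappa\log n,\,n).$$
Then, under model (1), the polynomial-time algorithm of Section 2 satisfies
$$\mathbb P\big(T\text{ minimizes }\Phi\ \text{ and }\ \hat T\ne T\big)\le1/\log n .$$
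When $\hat T=T$, its output is the ORACLE estimate.

**Proof.** Choose $C_0\ge1$ so that the hypothesis implies $x_{\min}\ge2t_0$. If $p\le n^{-2}$, a union bound gives $S_0=T$ with probability at least $1-1/n$.

Otherwise, discard the exceptional events of Lemmas 2 and 3, whose total probability is at most $1/\ell$. Suppose that $T$ minimizes $\Phi$. If $\lambda>q^3$, every $i\in T$ has $u_i(T)^2\ge\lambda/\kappa>81q$. Then (P0) gives $T=\bar I$.

If $\lambda\le q^3$, Lemma 6 applies. By (P1), more than half of the elements removed in each pruning step lie outside $B$. Pruning therefore does not increase $|U\triangle B|$, and (I1) holds in the next round. Pruning itself gives (I2), and Lemma 4 gives (I3). After the last round $|U\triangle B|<1$, so $\hat T=T$. ∎

**Corollary 1.** If $n$ is large, $\lambda\ge\log n$ and $\kappa^2\le\log n/(8C_0\log\log n)$, the conclusion of Theorem 1 holds for every $x^0$.

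**Proof.** If the signal condition fails, then $\rho<2C_0\log\ell\le\ell/(4\kappa^2)$. So some $i\in T$ has $|x_i^0|\le\frac12\sqrt{\ell\Sigma_{ii}}$. Optimality of $T$ requires $|u_i(T)|\ge\sqrt{\lambda\Sigma_{ii}}$. By Lemma 1(c), this has probability at most $2e^{-\ell/8}\le1/\ell$. ∎

## 4. Illustrative Hard Instances

The randomized ETH states that, for some $\epsilon>0$, no bounded-error algorithm decides 3-SAT on $d$ variables in time $O(2^{\epsilon d})$. We use two published results.

- If 3-SAT with at most one solution has randomized algorithms of time $O(2^{\epsilon d})$ for every $\epsilon>0$, then so does 3-SAT [18].
- For every $\epsilon>0$, a 3-CNF can be written in time $2^{\epsilon d}\mathrm{poly}(d)$ as a disjunction of at most $2^{\epsilon d}$ 3-CNFs on the same variables, each with $O_\epsilon(d)$ clauses [19].

Replacing the occurrences of a variable by copies joined in a cycle of implications preserves the number of solutions. So the hypothesis provides an $\epsilon_0>0$ with the following property.

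**(H)** No randomized algorithm of time $O(2^{\epsilon_0m})$ solves, with probability at least $1/2$, every uniquely satisfiable 3-CNF with $m$ clauses in which each variable occurs in at most three clauses.

In this section, estimators are randomized Turing machines that read the digits of their input. They may also be given $s$ and $x_{\min}$. We take $c=1$, and say that BSS *succeeds* if $T$ is the unique minimizer of $\Phi$.

Both constructions use the following matrix $A_0$. Split the clauses into $s=\lceil m/t\rceil$ groups of at most $t$. Introduce one coordinate for each group and each satisfying assignment of its variables, so at most $8^t$ per group. The system $A_0x=y_0$ has two kinds of equations.

- The coordinates of each group sum to one.
- For each variable shared by two groups, the coordinates that set it to true have equal sums in the two groups.

The solution of the formula gives a binary solution $x^0$ with support $T$ of size $s$. For any $x$ supported on $S\ne T$ with $|S|\le s$,
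$$\|A_0x-y_0\|^2\ge d(S):=\max(s-|S|,\tfrac12).\tag{16}$$
Indeed, each group missed by $S$ contributes at least one. If none is missed, two chosen assignments conflict, and some coordinate contributes $(x_i-1)^2+x_i^2\ge1/2$.

We will use (16) in the following form.

**(G)** Suppose $A$ contains the rows $\sqrt LA_0$ with $L\ge12\lambda$, and the noise projected on the columns under consideration has squared norm at most $\lambda/2$. Then $T$ strictly beats every $S$ with $|S|>s$ and every $S$ satisfying (16).

To see this, drop the part of $\Phi$ common to all sets. Then $\Phi(T)\le\lambda(s+\frac12)$. Sets of the first kind have $\Phi(S)\ge\lambda(s+1)$. Sets of the second kind have $\Phi(S)\ge Ld(S)/4+\lambda(s-d(S))\ge\lambda(s+1)$.

### 4.1. Construction 1

**Theorem 2.** Under the randomized ETH, there is a $c_0>0$ with the following property. Let $g=g(n)\le n$ be computable in time polynomial in $n$, with $g\to\infty$. Consider the instances with
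$$\kappa^2\le g\log n,\qquad\rho\ge c_0\log g,\qquad\lambda\ge\log n$$
on which BSS succeeds with probability at least $1-1/n$. No polynomial-time estimator recovers $T$ with probability at least $1/n$ on all of them, for all large $n$.

For a bound $\bar\kappa\ge\ell$ on the condition number, take $g=\min(\bar\kappa^2/\ell,n)$. Then $\log g\ge\frac12\log\min(\bar\kappa\ell,n)$, which matches Theorem 1.

**Proof.** Given a formula as in (H), take the least $n$ with $g^{1/8}\ell\ge m$. Then $\ell=o(m)$. Put $t=\lfloor\frac1{24}\log_2g\rfloor$.

The matrix $A_0$ has $n_1\le g^{1/4}\ell\le n$ columns. Its entries lie in $\{0,\pm1\}$, with at most $2g^{1/8}$ nonzeros per row and $1+6t$ per column. Hence $\|A_0\|^2\le g^{1/4}$. Pad $A_0$ with zero columns, and put
$$A=\begin{bmatrix}\sqrt{12\lambda}\,A_0\\ \sqrt{\rho_0}\,I_n\end{bmatrix},\qquad\lambda=10g^{1/4}\ell,\qquad\rho_0=c_0\log g .$$
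For large $n$ we have $\rho\ge\rho_0\ge1$ and $\kappa^2\le1+120\sqrt g\,\ell\le g\ell$.

The last $n-n_1$ columns are orthogonal to each other and to the rest. BSS selects none of them, except with probability $2ne^{-\lambda/2}$. The noise projected on the first $n_1$ columns has squared norm at most $2n_1+6\ell\le\lambda/2$, except with probability $n^{-2}$. By (G), BSS succeeds with probability at least $1-1/n$.

The upper block of $y$ can be sampled from $y_0$ alone. Replace the lower block by pure noise. The likelihood ratio of the true data to the simulated data has second moment $e^{\rho_0s}$ under the simulation, and $\rho_0s\le40c_0m$.

By Cauchy–Schwarz, an estimator with success probability $1/n$ returns $T$ on simulated data with probability at least $n^{-2}e^{-40c_0m}$. Repeating the simulation and checking each output solves the formula in time $e^{40c_0m+o(m)}$. For $c_0=\epsilon_0/100$, this contradicts (H). ∎

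### 4.2. Construction 2

**Theorem 3.** Fix $0<\epsilon<1$, let $s\le\log^4n$, and place no restriction on $\kappa$.

(a) If $\rho\ge(2+\epsilon)\log n$, thresholding the LSE at $\sqrt{(2+\epsilon/2)c\log n}/\sigma_{\min}$ recovers $T$ with probability tending to one.

(b) Assume the randomized ETH. Consider the instances with $\rho\ge(2-\epsilon)\log n$ on which BSS succeeds with probability at least $0.99$. No polynomial-time estimator recovers $T$ with probability at least $0.1$ on all of them, for all large $n$.

**Proof.** Part (a) is the standard Gaussian union bound.

*The instance.* For (b), take $t=1$, $s=m$ and $n=\lceil e^{m^{1/4}}\rceil$. Repeat each column of $A_0$ exactly $r=\lfloor n/(8m)\rfloor$ times, and pad with zeros. Let $\mathcal C$ be the family of $r^s$ supports that encode the solution. Inequality (16) holds for all $S\notin\mathcal C$ with $|S|\le s$. Put
$$\rho_0=(2-\epsilon)\ell,\qquad\Delta=\ell^3,\qquad\lambda=8n,\qquad P=\lceil r^se^{-s\rho_0/2+2\Delta}\rceil .$$
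Draw $h_1,\dots,h_n$ independently and uniformly from $\{1,\dots,P\}$, and write $h(S)=\sum_{i\in S}h_i$. Draw $T$ uniformly from $\mathcal C$, and set
$$x^0=\mathbf 1_T,\qquad A=\begin{bmatrix}n^5P\,A_0\\ \sqrt{12\lambda}\,h^T\\ \sqrt{\rho_0}\,I_n\end{bmatrix}.$$
The integers involved have $O(m\ell)$ bits. Let $z$ now denote the last block of $y$, and define
$$W_S=\exp\Big(\sqrt{\rho_0}\sum_{i\in S}z_i-s\rho_0/2\Big).$$
With probability $1-o(1)$,
$$|\log W_T-s\rho_0/2|\le\Delta,\qquad\sum_{S\in\mathcal C}W_S\le\ell r^s.\tag{17}$$
The first bound holds because $\Delta/\sqrt{s\rho_0}\to\infty$. The sum in the second is a product over groups. With probability $1-o(1)$, the true copy contributes at most $n^{1-\epsilon/2+o(1)}\le r/s$ to each factor. Every other copy contributes mean one. The conditional mean of the product is then at most $er^s$, and Markov's inequality applies.

*BSS succeeds.* The vector $h$ is independent of $(T,z)$, and $h(S)=h(T)$ has probability at most $1/P$ for $S\ne T$. By (17), at most $e\ell Pe^{-\Delta}$ sets in $\mathcal C$ have $W_S\ge W_T/e$. So, with probability $1-o(1)$, none of these other than $T$ has $h(S)=h(T)$. Also $\|v\|\le2\sqrt n$ with probability $1-o(1)$, and then (G) excludes all $S\notin\mathcal C$.

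Let $S\in\mathcal C$, and let $x$ be supported on $S$ with first-block residual at most $\|v\|$. The group equations give $\|x-\mathbf 1_S\|\le4\sqrt n/(n^5P)$. Replacing $x$ by $\mathbf 1_S$ thus changes the fit in the other two blocks by at most $1/n$. There are two cases.

- If $h(S)\ne h(T)$, the middle residual exceeds $\|v\|$, so $S$ loses to $T$.
- If $h(S)=h(T)$, note that the least first-block residual is the same for $S$ and $T$. So $\Phi(S)\le\Phi(T)$ would imply
$$2\log(W_T/W_S)=\|z-\sqrt{\rho_0}\mathbf 1_S\|^2-\|z-\sqrt{\rho_0}\mathbf 1_T\|^2\le o(1).$$
This was excluded for $S\ne T$.

Hence a $1-o(1)$ fraction of the pairs $(h,T)$ give instances as in (b).

*Simulation.* Draw $h$ as before. Replace $h(T)$ by an independent uniform $b\in\{1,\dots,sP\}$, and replace $z$ by pure noise. This requires no knowledge of the solution. The likelihood ratio of the true triple $(h,h(T),z)$ to the simulated triple $(h,b,z)$ is
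$$sP\,r^{-s}\sum_{S\in\mathcal C:\,h(S)=b}W_S .$$
Under the true law and (17), the term $S=T$ contributes at most $2se^{3\Delta}$. Given $(T,z)$, the other terms contribute at most $s\ell$ in mean. The ratio is therefore at most $e^{4\Delta}$ with probability $1-o(1)$.

An estimator as in (b) thus returns a member of $\mathcal C$ on simulated data with probability at least $e^{-4\Delta}/20=2^{-o(m)}$. Repetition contradicts (H). ∎

## 5. Conclusion

An efficient estimator matches best subset selection in an overdetermined system once $\rho\ge C_0\log(\kappa\log n)$. Under the randomized ETH, the worst-case requirement has order exactly $\log\min(\kappa,n)$ for $\kappa\ge\log n$.

This answers the question in [1] about improving their estimator in two ways. Their signal requirement can be lowered by an unbounded factor when $\kappa=n^{o(1)}$. When $\kappa$ is unrestricted and $s\le\log^4n$, the same hypothesis rules out even a better leading constant, by an efficiently computable weighting matrix or by any other efficient method.

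The sharp constant in front of $\log\kappa$ remains open. So does the factor $\log\log n$ between Corollary 1 and Theorem 2.

## Appendix A. Proof of Lemma 2

Each coordinate of $z-x^0$ and of $u(T)-x^0$ is a centered Gaussian with variance at most $\kappa$. All are at most $3\sqrt q$ in modulus, except with probability $4n^{-3.5}$. As $t_0\le3\sqrt q$, this gives (P0).

Since $x_{\min}\ge2t_0$, every $i\in B$ has $|z_i-x_i^0|\ge t_0$. If $V\subset B$, some signed sum of these errors over $V$ is at least $t_0|V|$. Hence
$$\mathbb P(V\subset B)\le2^{|V|}e^{-t_0^2|V|/(2\kappa)}=p^{|V|}.\tag{18}$$
For fixed $w\in[0,1]^n$, it follows that $\mathbb E\,2^{\sum_Bw_i}\le\mathbb E\prod_B(1+w_i)\le e^{p\|w\|_1}$. Thus
$$\mathbb P\Big(\sum_{i\in B}w_i>2(p\|w\|_1+t)\Big)\le e^{-t}.\tag{19}$$

The matrix $M$ depends on $B$, so we first work with the deterministic matrix $M^*=M(T)$. Let $R^*$ retain its entries of modulus at most $\delta$, and let $\Gamma^*$ be the graph of the other entries. Then $\Gamma^*$ has degree at most $\kappa^2/\delta^2$, and $\|R^*\|\le2\kappa^2/\delta$.

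*Connected sets.* By (18), the probability that some $\Gamma^*$-connected set of size $j\ge k$ has more than $j/200$ elements in $B$ is at most
$$\sum_{j\ge k}n(e\kappa^2/\delta^2)^j\,2^jp^{j/200}\le\sum_{j\ge k}n\delta^{3j}\le2n^{-2}.\tag{20}$$
Discard this event.

*Small entries.* Apply (19) with weights $(R^*_{ji})^2/\delta^2$ and $t=2\ell$. Except with probability $1/n$,
$$\|R^*_{B,i}\|^2\le5\ell\delta^2\quad\text{for all }i.\tag{21}$$
We claim that, except with a further probability $1/n$,
$$\Psi(R^*g)\le Q\delta m\tag{22}$$
for all $m\ge1$ and all $g$ with at most $m$ nonzero entries and $\|g\|^2\le m$. By rounding and scaling, it suffices to treat integers $m\le n$. Such a $g$ has $\|g\|_1\le m$, so (21) proves the claim for $m\le1/\delta$.

For larger $m$, put $d=\lceil\delta m\rceil$. Let $\mathcal N_m$ consist of the vectors of squared norm at most $6m/\delta$ that equal $m/d$ times a sum of $d$ elements of $\{0,\pm e_1,\dots,\pm e_n\}$. There are at most $(2n+1)^d$ of them. For each $\tilde g\in\mathcal N_m$, apply (19) with weights $\min((R^*\tilde g)_i^2,1)$ and $t=4d\ell$. This gives $\Psi(R^*\tilde g)\le Q\delta m$ for all $m$ and all $\tilde g\in\mathcal N_m$, except with probability $1/n$.

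Given $g$, draw $d$ independent vectors, each equal to $\operatorname{sign}(g_i)e_i$ with probability $|g_i|/m$ and to zero otherwise. Let $\tilde g$ be $m/d$ times their sum. Then $\mathbb E\tilde g=g$, and by (21),
$$\mathbb E\|\tilde g\|^2\le2m/\delta,\qquad\mathbb E\|(R^*(\tilde g-g))_B\|^2\le5\ell\delta m .$$
Some realization is within a factor three of both bounds. Since $\sqrt\Psi$ is subadditive, (22) follows.

*The block on $B$.* By (20), the $\Gamma^*$-components of $B$ have fewer than $k$ vertices. So $P=(M^*-R^*)_{BB}$ is block diagonal with $\|P\|\le k\kappa$, and $\|R^*_{BB}\|\le Q$.

Let $g,g'\in\{0,\pm1\}^B$ have $m\le m'$ nonzero entries. By (22), at most $Q\delta m$ entries of $(R^*g)_B$ exceed one in modulus, and the others have squared norm at most $Q\delta m$. Treating the two parts separately gives
$$|g'^TR^*g|\le Q\sqrt{\delta mm'}.$$
A unit vector with ordered moduli $b_1\ge b_2\ge\cdots$ is a combination of such sign vectors, with coefficients $b_m-b_{m+1}$. Moreover,
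$$\sum_m(b_m-b_{m+1})\sqrt m\le\sum_mb_m/\sqrt m\le\sqrt{1+\ell}.$$
Hence $\|R^*_{BB}\|\le Q\sqrt\delta$. Consequently,
$$\|P^{-1}\|\le2\kappa,\qquad\|P^{-1}-(M^*_{BB})^{-1}\|\le Q\sqrt\delta.\tag{23}$$

*Passage to $M$.* The matrix $M$ is the pivot of $M^*$ on $B$. Let $M^\circ$ be the corresponding pivot of $M^*-R^*$. By (4), (21) and (23), each of
$$|(M-M^\circ)_{ij}|,\qquad\|(M-M^\circ)_{B,i}\|,\qquad\|(M-M^\circ)_{BB}\|$$
is at most $Q\sqrt\delta\le\tau/2$.

An entry $M^\circ_{ij}$ can be nonzero only if a $\Gamma^*$-path with interior in $B$ joins $i$ to $j$. So every edge of $\Gamma$ comes from such a path. Any $\Gamma$-connected set therefore becomes $\Gamma^*$-connected after adding elements of $B$. This cannot lower the proportion of $B$ in it, so (20) gives (P1).

Next write $R_{B,\cdot}=(M-M^\circ)_{B,\cdot}+Z$. The entries of $Z$ are at most $2\tau$ in modulus and vanish where $M^\circ$ does. By (20), each column of $Z$ has fewer than $k$ nonzero entries. This proves (P2), and also $\|R_{BB}\|\le Q\tau$.

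The latter bound proves (P3) for the part of $g$ on $B$. For $g$ supported off $B$, with $\Theta$ the diagonal matrix of the signs $\theta(T)$ on $B$,
$$(Rg)_B=\Theta P^{-1}(R^*g)_B+\Theta\big((M^*_{BB})^{-1}-P^{-1}\big)(M^*g)_B+Zg .$$
We bound the three terms in turn.

- Checking one block at a time shows that $P^{-1}$ increases $\Psi$ by a factor of at most $\max(k,4\kappa^2)$. By (22), the first term has $\Psi\le Q\delta m$.
- By (23), the second term has squared norm at most $Q\delta m$.
- The third term has $\Psi\le\|Zg\|_1\le2k\tau m$.

This proves (P3). The discarded events have total probability at most $3/n$. ∎

## References

[1] L. Dai, K. Pelckmans. Sparse estimation from noisy observations of an overdetermined linear system. arXiv:1402.2864, 2014.

[2] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 1995.

[3] D. Foster, H. Karloff, J. Thaler. Variable selection is hard. *COLT*, 2015.

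[4] Y. Zhang, M. J. Wainwright, M. I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.

[5] M. Gao, B. Aragam. Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990, 2025.

[6] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, 2010.

[7] J. Zhu, C. Wen, J. Zhu, H. Zhang, X. Wang. A polynomial algorithm for best-subset selection problem. *PNAS*, 2020.

[8] Y. Guo, Z. Zhu, J. Fan. Best subset selection is robust against design dependence. arXiv:2007.01478, 2020.

[9] M. Ndaoud, A. B. Tsybakov. Optimal variable selection and adaptive noisy compressed sensing. arXiv:1809.03145, 2018.

[10] D. Papailiopoulos. Polynomial-time MIMO detection at the maximum-likelihood threshold. arXiv:2609.19405, 2026.

[11] J. Jin, C.-H. Zhang, Q. Zhang. Optimality of graphlet screening in high dimensional variable selection. *JMLR*, 2014.

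[12] J. H. Goodnight. A tutorial on the SWEEP operator. *Amer. Statist.*, 1979.

[13] O. Fawzi, A. Grospellier, A. Leverrier. Efficient decoding of random errors for quantum expander codes. *STOC*, 2018.

[14] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[16] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[17] L. G. Valiant, V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.

[18] C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *J. Comput. System Sci.*, 2008.

[19] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. System Sci.*, 2001.
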